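# When Does a Regularization Path Cost No More Than One Fit?

Claude

*Autonomous unpublished manuscript*

— with tight oracle bounds for smooth convex finite sums

## ABSTRACT

Sparse classifiers are usually trained for many penalty weights, each run starting from the previous solution. We determine, up to logarithmic factors, how many single-example gradient evaluations this task needs. Consider an average of $N$ convex $L$-smooth losses on a Euclidean ball of radius $R$, with initial gap $\Delta$ and any nonnegative convex penalty vanishing at zero. A randomized multi-scale method finds $\epsilon$-optimal solutions for all weights in a given range with $\tilde O(N+\sqrt{NLR^2\Delta}/\epsilon)$ evaluations. For the L1 penalty, in high dimension and with $600\epsilon\le\Delta\le LR^2$, we prove a matching lower bound for all randomized methods using this oracle.

In particular, the whole path of sparse kernel logistic regression can be computed to the statistical accuracy $O(R/\sqrt N)$ in polylogarithmically many passes over the data. Grid-based bounds give up to $N^{1/4}$ passes. We also obtain tight bounds for any fixed number of penalties and, with one penalty, for strongly convex losses.

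**Categories and Subject Descriptors**

[Algorithms/Models]: Classification, Optimization

**Keywords**

regularization path, continuation, L1-regularization, kernel logistic regression, variance reduction, oracle complexity

## 1. INTRODUCTION

### 1.1 Sparse Kernel Logistic Regression

Qin, Huang, Chandramouli, He and Kumar [16] compare batch and stochastic methods on Sparse Kernel Logistic Regression (SKLR). After division by $N$, their objective is

$$F_\lambda(w)=\frac1N\sum_{i=1}^N\log\big(1+e^{-y_i\langle w,z_i\rangle}\big)+\lambda\|w\|_1. \tag{1}$$

Here $y_i=\pm1$. The vector $z_i\in\mathbb R^D$ is either a column of the RBF kernel matrix, so that $\|z_i\|_\infty\le1$, or a vector of random Fourier features [17], so that $\|z_i\|_2\le\sqrt2$.

The weight $\lambda$ trades accuracy against testing time, and a good value is not known in advance. Qin et al. try several values and suggest continuation. They also find that stochastic gradient descent is fastest on large data, but only if it avoids full evaluations of the objective and the duality gap. Certified continuation performs such an evaluation at every grid point. This raises the question of whether a stochastic method can deliver the entire path, with a guarantee, for the price of one fit.

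### 1.2 Regularization paths

Let $\|\cdot\|$ be the $\ell_2$ or $\ell_1$ norm on $\mathbb R^D$, with dual norm $\|\cdot\|_*$, and let $X=\{w:\|w\|\le R\}$. We write $|\cdot|$ for the Euclidean norm of auxiliary vectors. Throughout we assume:

- $f=\frac1N\sum_if_i$, where each $f_i$ is convex on $\mathbb R^D$ and $\|\nabla f_i(v)-\nabla f_i(w)\|_*\le L\|v-w\|$.
- $f(0)-\min_Xf\le\Delta$.
- The penalties $r=(r_1,\dots,r_k)$ are known, finite, convex and nonnegative, with $r(0)=0$. Their number $k$ is a constant.

Put $F_\lambda=f+\langle\lambda,r\rangle$ and $V(\lambda)=\min_XF_\lambda$. A *call* returns $f_i(w)$ and $\nabla f_i(w)$ for a chosen $i$ and $w\in X$, so one pass over the data is $N$ calls. An *$\epsilon$-path* is a rule which, without further calls, returns points $\hat w_\lambda\in X$ with

$$F_\lambda(\hat w_\lambda)\le V(\lambda)+\epsilon\qquad\text{for all }\lambda\in[\lambda_{\min},\lambda_{\max}]^k,$$

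where $\lambda_{\min}>0$. The parameters are known to the algorithm. We set

$$H=LR^2/\epsilon,\qquad M=\Delta/\epsilon,$$

and assume $H,M\ge1$. The notation $\tilde O$ hides powers of the logarithms of $N,D,H,M$, $\lambda_{\max}/\lambda_{\min}$ and $1/p$, where $p$ is the failure probability.

### 1.3 Algorithms for regularization paths

In the Euclidean setting, one fit costs $\tilde\Theta(N+\sqrt{NH})$ calls in the worst case [9, 19]. Exact homotopy methods [3] can need exponentially many steps [11], so paths are normally computed on a grid with warm starts [4].

For one penalty, about $\epsilon^{-1/2}$ grid points suffice, and this order cannot be improved in general [5, 11, 13]. These results count grid points rather than work. Combined with an optimal solver, they give $\tilde O(\sqrt M(N+\sqrt{NH}))$ calls.

Faster methods are known under additional structure, such as differentiable paths [1, 10] or ridge-penalized least squares [14]. Continuation also speeds up a single Lasso fit under restricted eigenvalue conditions [20]. We know of no earlier tight bound on the total number of calls for a path.

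### 1.4 Our contribution

Define

$$T_1=N+\sqrt{NHM},\qquad T_k=N+\min\{H,\sqrt{NH}\}\,M^{k/2}\quad(k\ge2). \tag{2}$$

We show that $\tilde O(T_k)$ calls suffice in either norm (Theorem 1). We also show that $\Omega(T_k)$ calls are necessary for L1 penalties on a high-dimensional Euclidean ball when $600\le M\le H$ (Theorem 3). In that setting, three conclusions follow.

1. At accuracy $\epsilon=R\sqrt{L\Delta/N}$, that is $HM=N$, the path for one or two penalties costs $\tilde O(N)$ calls. This includes the two-parameter elastic net. With three penalties the worst-case cost is $\tilde\Theta(N\sqrt M)$.
2. For polynomially smaller $\epsilon$, an L1 path is polynomially harder than one fit.
3. Once $H\ge N$, no method improves on separate fits by more than logarithmic factors in the worst case. For $N=1$ and $\Delta=LR^2$, one fit takes about $\sqrt H$ gradients and the path takes about $H$.

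For one penalty and a strongly convex loss, the tight bound is $T_1$ with the condition number in place of $H$. For the squared L2 penalty with $\lambda_{\max}\le L$, the path costs $\tilde O(N+\sqrt{NH})$ at every accuracy (Theorem 2).

The method passes an estimate of the gradient, along with the solution, from coarse to fine values of the parameter. Fine levels contain many problems, but their gradient corrections have small variance.

Several ingredients are borrowed. The coarse-to-fine principle is Heinrich's multilevel Monte Carlo method for parametric integration [7]. The control variates come from SVRG [8, 21] and SARAH [12]. The change of parameter in Section 2.2 is related to the constructions of Minty and Dudley [2, 22], and Section 2.3 uses sandwich bisection [18].

Section 2 gives the algorithms, Section 3 applies them to SKLR, and Section 4 states the lower bounds. Proofs are collected in Section 6.

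## 2. OPTIMIZATION ALGORITHMS

### 2.1 Moving to a nearby problem

Let $Y\subseteq X$ be closed and convex, with diameter at most $2R_Y$. Let $B$ be a Bregman distance with $\frac12\|w-v\|^2\le B(w,v)\le\Omega$ on $Y$.

For the Euclidean norm we take $B(w,v)=\frac12\|w-v\|^2$ and $\Omega=2R_Y^2$. For the $\ell_1$ norm we only need $Y=X$, and the standard squared $\ell_{1+1/\ln(D+2)}$ generator gives $\Omega=O(R^2\log(D+2))$.

Let $h$ be convex, let $w^*$ minimize $f+h$ on $Y$, and write $\mathrm{gap}(w)=(f+h)(w)-(f+h)(w^*)$. A *proximal step* computes

$$\mathrm{prox}_\eta(v,g)=\arg\min_{w\in Y}\{\langle g,w\rangle+h(w)+B(w,v)/\eta\}.$$

It makes no calls, and we take it to be exact. Our algorithms use $O(1)$ proximal steps per call. We need three subroutines.

**LEMMA 1 (batch step).** *With probability $1-p$, using $\tilde O(N+\sqrt{NL\Omega/\delta})$ calls, one can find $w\in Y$ with $\mathrm{gap}(w)\le\delta$, together with $f(w)$ and $\nabla f(w)$.*

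The next step makes no pass over the data. Given $v\in Y$ and an estimate $g$ of $\nabla f(v)$, put $d_i(w)=\nabla f_i(w)-\nabla f_i(v)$ and iterate

$$w_0=v,\qquad w_{t+1}=\mathrm{prox}_\eta\big(w_t,\;g+d_{i_t}(w_t)\big), \tag{3}$$

with independent uniform indices $i_t$.

**LEMMA 2 (stochastic step).** *Suppose $\mathrm{gap}(v)\le\Gamma$, $\delta\le\Gamma$ and $\|g-\nabla f(v)\|_*\le\delta/(8R_Y)$. Take*

$$\eta=\frac{\delta}{512L\Gamma},\qquad T=\left\lceil\frac{8(\Omega+16R_Y^2\ln(1/p))}{\eta\delta}\right\rceil.$$

*With probability $1-p$, the average of $w_1,\dots,w_T$ has gap at most $\delta$.*

Finally, we carry the estimates of the gradient and the value from $v$ to a new point $w$. Let $\varphi$ estimate $f(v)$, and let $\operatorname{avg}$ denote an average over fresh uniform indices. Set

$$g'=g+\operatorname{avg}d_i(w),\qquad \varphi'=\varphi+\langle g,w-v\rangle+\operatorname{avg}\big[f_i(w)-f_i(v)-\langle\nabla f_i(v),w-v\rangle\big]. \tag{4}$$

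**LEMMA 3 (transport).** *Suppose $v,w\in Y$ have gap at most $\Gamma$, and let $e=\|g-\nabla f(v)\|_*$. With $\tilde O(1+L\Gamma/\tau^2+LR_Y/\tau)$ samples, with probability $1-p$,*

$$\|g'-\nabla f(w)\|_*\le e+\tau,\qquad|\varphi'-f(w)|\le|\varphi-f(v)|+2R_Y(e+\tau).$$

PROOF of Lemmas 1–3. See Section 6.1. □

### 2.2 Multi-scale continuation

Cover the range of $\lambda$ by polylogarithmically many boxes $\prod_l[\Lambda_l,2\Lambda_l]$, and fix one box. The minimizer of $F_\lambda$ can jump as $\lambda$ moves, so we change the parameter. Put $\rho_l(w)=\Lambda_lr_l(w)/\Delta$. For $u\in[0,2]^k$ define

$$h_u(w)=\Delta\Big(\langle u,\rho(w)\rangle+\tfrac12|\rho(w)|^2\Big).$$

This function is convex, because $u$ and $\rho$ are nonnegative. Let $\mathrm{gap}_u$ denote the gap for $f+h_u$ on $X$.

**LEMMA 4.** *For $u,u'\in[0,2]^k$ and $w\in X$,*

$$\mathrm{gap}_u(0)\le\Delta,\qquad \mathrm{gap}_{u'}(w)\le2\,\mathrm{gap}_u(w)+\Delta|u-u'|^2. \tag{5}$$

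*Moreover, for each $\lambda$ in the box there is $u\in[0,2]^k$ such that $F_\lambda(w)-V(\lambda)\le\mathrm{gap}_u(w)$ for all $w\in X$.*

**Algorithm 1** Multi-scale continuation (one box)

1. Set $\delta=\epsilon/4$. Let $J\ge1$ be least with $k\Delta4^{-J}\le\delta$, and set $\tau=\delta/(8RJ^2)$.
2. Attach the triple $(0,\nabla f(0),f(0))$ to the level-0 cube $[0,2]^k$.
3. For $j=1,\dots,J$, split each cube of level $j-1$ into $2^k$ equal cubes. For each new cube, with center $u$, use $Y=X$, $h=h_u$ and target $\delta$:
   - If $HM4^{-j}\ge N+\sqrt{NH}$, take a batch step.
   - Otherwise take a stochastic step from the parent's triple, with $\Gamma_j=2\delta+k\Delta4^{1-j}$, and then transport with accuracy $\tau$.
   - Attach the resulting triple $(w,g,\varphi)$ to the cube.
4. Given $\lambda$, return the stored $w$ that minimizes $\varphi+\langle\lambda,r(w)\rangle$.

**THEOREM 1.** *Under the assumptions of Section 1.2, Algorithm 1, run on every box, makes $\tilde O(T_k)$ calls and stores $\tilde O(M^{k/2})$ triples. With probability $1-p$ it returns an $\epsilon$-path, and the minimum in Step 4 is within $\epsilon$ of $V(\lambda)$ for every $\lambda$ in the range.*

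PROOF of Lemma 4 and Theorem 1. See Section 6.2. □

### 2.3 Strong convexity and the L2 penalty

For $k=1$ we can also bisect in $\lambda$ itself. If $w,w'$ are the points stored at the ends of $I=[\lambda,\lambda']$, put

$$A_I=(\lambda'-\lambda)\big(r(w)-r(w')\big).$$

Computing $A_I$ needs no calls.

**Algorithm 2** Continuation by bisection (one interval $[\Lambda,2\Lambda]$)

1. Set $\delta=\epsilon/6$. Solve the two endpoint problems to gap $\delta$ by batch steps.
2. While an interval $I$ between neighboring stored parameters has $A_I>4\delta$, solve its midpoint problem to gap $\delta$. Start from the solution and gradient estimate at the left end, and halve the gap repeatedly as in Section 6.3.
3. Given $\lambda$, return the solution at the left end of its interval.

**THEOREM 2.** *Let $k=1$ and let the norm be Euclidean. With probability $1-p$, Algorithm 2, run on every interval, returns an $\epsilon$-path using*

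*(a) $\tilde O(N+\sqrt{N\kappa M})$ calls, if $f$ is $\mu$-strongly convex and $\kappa=L/\mu$;*

*(b) $\tilde O(N+\sqrt{NH})$ calls, if $r(w)=\frac12\|w\|_2^2$ and $\lambda_{\max}\le L$.*

PROOF. See Section 6.3. □

## 3. IMPLEMENTATION FOR SKLR

### 3.1 The proximal step

For $r=\|\cdot\|_1$, let $w(t)$ be the result of an ordinary proximal step with penalty $t\|w\|_1$. The step for $h_u$ equals $w(t)$ at the solution of

$$t=\Lambda\big(u+\Lambda\|w(t)\|_1/\Delta\big).$$

The right side is nonincreasing in $t$, so a scalar search finds $t$. In the Euclidean case, $w(t)$ is soft-thresholding followed by projection onto the ball.

### 3.2 The entire path in a few passes

For SKLR we can remove both the ball and the restriction on $\lambda$. Use $\|\cdot\|=\|\cdot\|_1$ for the exact kernel and $\|\cdot\|=\|\cdot\|_2$ for the linearized kernel.

**COROLLARY 1.** *Suppose $\|z_i\|_*\le\sqrt2$ for all $i$. After $\tilde O(N)$ calls, with probability $1-p$, we have a rule $\lambda\mapsto\hat w_\lambda$ for which the objective (1) satisfies*

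$$F_\lambda(\hat w_\lambda)\le F_\lambda(w)+\frac{1+\|w\|}{\sqrt N}\qquad\text{for all }\lambda\ge0\text{ and all }w\in\mathbb R^D.$$

PROOF. See Section 6.4. □

Up to logarithms, the error term is the usual distribution-free estimation error for predictors of norm $\|w\|$. No sparsity or eigenvalue condition is imposed on the data.

## 4. LOWER BOUNDS

**THEOREM 3.** *Fix $k$, and let the norm be Euclidean. Consider randomized algorithms that make at most $Q$ calls and return an $\epsilon$-path with probability at least $2/3$ on every instance with the given parameters.*

*(a) Let $600\le M\le H$. For every $N$ there are a dimension $D$, a partition of the coordinates into $k$ blocks, and a range with $\lambda_{\max}=4\lambda_{\min}$, such that $Q=\Omega(T_k)$ when $r_l$ is the L1 norm of block $l$. For $k=1$ the penalty is $\|w\|_1$.*

*(b) Let $k=1$, $r=\|\cdot\|_1$ and $\kappa,M\ge600$. For every $N$ there are $D$, $R$ and such a range for which $Q=\Omega(N+\sqrt{N\kappa M})$, even if $f$ is required to be $L/\kappa$-strongly convex.*

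PROOF. See Section 6.5. □

The bounds apply to any representation of the path, including interpolation and basis expansions. Table 1 lists some cases.

| Penalties | Regime | One fit | Grid of fits | Path |
|---|---|---|---|---|
| one L1 | $\epsilon=N^{-1/2}$ | $N$ | $N^{5/4}$ | $N$ |
| two L1 | $\epsilon=N^{-1/2}$ | $N$ | $N^{3/2}$ | $N$ |
| three L1 | $\epsilon=N^{-1/2}$ | $N$ | $N^{7/4}$ | $N^{5/4}$ |
| one L1 | $\epsilon=1/N$ | $N$ | $N^{3/2}$ | $N^{3/2}$ |
| one L1 | $\epsilon=1/N$, constant $\kappa\ge600$ | $N$ | $N^{3/2}$ | $N$ |
| squared L2, $\lambda_{\max}\le1$ | $\epsilon=1/N$ | $N$ | $N^{3/2}$ | $N$ |
| one L1 | $N=1$ | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |

Table 1: Worst-case numbers of calls for $L=R=\Delta=1$, up to logarithms. The grid column is $M^{k/2}$ times the cost of one fit. The L1 entries in the last column are tight.

## 5. CONCLUSION

We have determined, up to logarithms, the oracle complexity of L1 regularization paths for smooth convex finite sums in high-dimensional Euclidean space. At statistical accuracy, the whole SKLR path costs polylogarithmically many passes.

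Our guarantees concern objective values, not the recovery of supports. The lower bounds use general smooth losses, so they leave room for methods that exploit the linear structure of (1) at higher accuracy. The results are theoretical, and we have not optimized constants or run experiments.

## 6. PROOFS

### 6.1 Proofs of Lemmas 1–3

**Lemma 1.** We use Theorem 1 of [9]. It applies to an average of convex $L$-smooth functions plus a convex term, on a closed convex set, in a general norm. Started at $w_0$, the method reaches expected gap $\delta$ with $O(N\log(2N)+\sqrt{ND_0/\delta})$ calls, where $D_0=2\,\mathrm{gap}(w_0)+3LB(w^*,w_0)$.

One proximal step with the exact gradient and $\eta=1/L$ gives a point $w_0$ with gap at most $L\Omega$. Hence $D_0\le5L\Omega$. Run $\lceil\log_2(1/p)\rceil$ independent copies with target $\delta/2$, evaluate their outputs exactly, and keep the best. Markov's inequality gives the claim. □

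**A variance bound.** Convexity and smoothness give

$$\|\nabla f_i(w)-\nabla f_i(w^*)\|_*^2\le2L\big[f_i(w)-f_i(w^*)-\langle\nabla f_i(w^*),w-w^*\rangle\big].$$

By optimality of $w^*$, the average of the bracket is at most $\mathrm{gap}(w)$. Thus, as in [21],

$$\mathbb E_i\|d_i(w)\|_*^2\le4L\big(\mathrm{gap}(w)+\mathrm{gap}(v)\big),\qquad\|d_i(w)\|_*\le2LR_Y. \tag{6}$$

**Lemma 2.** Write the direction in (3) as $\nabla f(w_t)+(g-\nabla f(v))+\xi_t$. Conditionally on the past, $\xi_t$ has mean zero. By (6),

$$\|\xi_t\|_*\le4LR_Y,\qquad\mathbb E_t\|\xi_t\|_*^2\le\sigma_t^2:=16L(\mathrm{gap}(w_t)+\Gamma).$$

Smoothness and convexity give

$$f(w_{t+1})-f(w^*)\le\langle\nabla f(w_t),w_{t+1}-w^*\rangle+\tfrac L2\|w_{t+1}-w_t\|^2.$$

Add the three-point inequality for the proximal step. Since $\eta\le1/(2L)$, a term $-\|w_{t+1}-w_t\|^2/(4\eta)$ remains. Together with $\langle\xi_t,w_t-w_{t+1}\rangle$ it is at most $\eta\|\xi_t\|_*^2$. The error in $g$ contributes at most $\delta/4$. Therefore

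$$\mathrm{gap}(w_{t+1})\le\frac{B(w^*,w_t)-B(w^*,w_{t+1})}\eta+\frac\delta4+Z_t,\qquad Z_t=\langle\xi_t,w^*-w_t\rangle+\eta\|\xi_t\|_*^2. \tag{7}$$

We have $|Z_t|\le4R_Y\|\xi_t\|_*\le16LR_Y^2$, $\mathbb E_tZ_t\le\eta\sigma_t^2$ and $\mathbb E_tZ_t^2\le16R_Y^2\sigma_t^2$.

Take $\theta=\eta/(16R_Y^2)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E_te^{\theta Z_t}\le e^{2\theta\eta\sigma_t^2}$. By Markov's inequality for the resulting supermartingale, with probability $1-p$,

$$\sum_{t<T}Z_t\le2\eta\sum_{t<T}\sigma_t^2+\frac{16R_Y^2\ln(1/p)}\eta.$$

Let $S=\sum_{t=1}^T\mathrm{gap}(w_t)$, so that $\sum_{t<T}\sigma_t^2\le16L(S+2T\Gamma)$. Summing (7) and substituting $\eta$ and $T$ yields

$$S\le\frac{T\delta}8+\frac{T\delta}4+\frac S{16}+\frac{T\delta}8.$$

Hence $S\le T\delta$, and convexity finishes the proof. □

**Lemma 3.** By (6), the vectors $d_i(w)$ have norm at most $2LR_Y$ and second moment at most $8L\Gamma$. By Bernstein's inequality, with probability $1-p/2$ an average of $b$ samples has error

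$$O\Big(\sqrt{L\Gamma\log(4D/p)/b}+LR_Y\log(4D/p)/b\Big).$$

For $\ell_\infty$ we apply the inequality to each coordinate. For $\ell_2$ we use its Hilbert space form [15]. The stated sample size makes the error at most $\tau$.

The bracket in (4) lies between $0$ and $\langle d_i(w),w-v\rangle\le2R_Y\|d_i(w)\|_*$. The same argument bounds its sampling error by $2R_Y\tau$. Using $g$ in place of $\nabla f(v)$ adds at most $2R_Ye$. □

### 6.2 Proofs of Lemma 4 and Theorem 1

**Lemma 4.** The first bound holds because $h_u\ge0=h_u(0)$.

Let $w_u$ minimize $G_u=f+h_u$ on $X$. For $0<t<1$, we have coordinatewise

$$0\le\rho((1-t)w_u+tw)\le(1-t)\rho(w_u)+t\rho(w).$$

It follows that

$$G_u(w_u)\le(1-t)G_u(w_u)+tG_u(w)-\tfrac\Delta2t(1-t)|\rho(w)-\rho(w_u)|^2.$$

Dividing by $t$ and letting $t\to0$ gives

$$\mathrm{gap}_u(w)\ge\tfrac\Delta2|\rho(w)-\rho(w_u)|^2. \tag{8}$$

Next,

$$\mathrm{gap}_{u'}(w)=\mathrm{gap}_u(w)-\mathrm{gap}_u(w_{u'})+\Delta\langle u'-u,\rho(w)-\rho(w_u)\rangle+\Delta\langle u'-u,\rho(w_u)-\rho(w_{u'})\rangle.$$

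By (8), the last two terms are at most $\frac\Delta2|u-u'|^2+\mathrm{gap}_u(w)$ and $\frac\Delta2|u-u'|^2+\mathrm{gap}_u(w_{u'})$. This proves (5).

Finally, let $w_\lambda$ minimize $F_\lambda$. Comparison with $0$ gives $\langle\lambda,r(w_\lambda)\rangle\le\Delta$, so $\rho(w_\lambda)\in[0,1]^k$. Choose $u_l=\lambda_l/\Lambda_l-\rho_l(w_\lambda)\in[0,2]$. Then

$$G_u(w)=F_\lambda(w)+\tfrac\Delta2|\rho(w)-\rho(w_\lambda)|^2-\tfrac\Delta2|\rho(w_\lambda)|^2.$$

Thus $w_\lambda$ minimizes $G_u$, and the last claim follows. □

**Theorem 1.** Divide the failure probability equally among all subroutine runs.

*Accuracy.* We show by induction that a cube of level $j\ge1$ with center $u$ satisfies

$$\mathrm{gap}_u(w)\le\delta,\qquad\|g-\nabla f(w)\|_*\le j\tau,\qquad|\varphi-f(w)|\le Rj(j+1)\tau.$$

The center of a cube is at squared distance $k4^{-j}$ from its parent's center. By (5), the parent's point therefore has gap at most $\Gamma_j$ for the new problem. At level 1 we use $\mathrm{gap}_u(0)\le\Delta\le\Gamma_1$ instead. The parent's gradient error is at most $J\tau\le\delta/(8R)$. Lemma 1, or Lemmas 2 and 3, complete the induction.

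In particular, every stored value has error at most $2RJ^2\tau=\delta/4$. Every $u$ lies within squared distance $k4^{-J}$ of a level-$J$ center. By Lemma 4, for every $\lambda$ in the box some stored point has $F_\lambda(w)\le V(\lambda)+3\delta$. Step 4 loses at most a further $\delta/2$. Both accuracy claims follow.

*Cost.* The definition of $J$ and the assumption $M\ge1$ give $2^J=O(\sqrt M)$ and $\Gamma_j=O(\Delta4^{-j})$. A stochastic step and its transport cost $\tilde O(LR^2\Gamma_j/\epsilon^2)=\tilde O(HM4^{-j})$. Up to logarithms, level $j$ costs

$$2^{jk}\min\{N+\sqrt{NH},\;HM4^{-j}\}.$$

There are three cases.

- If $N\le H$, this is $O(\sqrt{NH}\,M^{k/2})$.
- If $N>H$ and $k=1$, bounding the minimum by the geometric mean gives $\sqrt{2NHM}$.
- If $N>H$ and $k\ge2$, it is at most $HM2^{j(k-2)}=O(HM^{k/2})$.

The root costs $N$. Summing over levels and boxes gives $\tilde O(T_k)$. □

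### 6.3 Proof of Theorem 2

On $[\Lambda,2\Lambda]$, each $F_\lambda$ is $\mu$-strongly convex with $\mu\le L$, where $\mu=\Lambda$ in case (b). Write $\kappa=L/\mu$ in both cases.

Every $\delta$-optimal point satisfies $\Lambda r(w)\le\Delta'$, where $\Delta'=\Delta+\delta$ in (a) and $\Delta'=\Lambda R^2/2$ in (b). We argue up to the first failure of a subroutine. The bounds below limit the number of runs, so a union bound applies.

*Accuracy.* Let $w,w'$ be $\delta$-optimal at any two parameters $\lambda<\lambda'$, and let $I=[\lambda,\lambda']$. Then

$$F_{\lambda'}(w)\le F_\lambda(w')+\delta+(\lambda'-\lambda)r(w)=F_{\lambda'}(w')+\delta+A_I\le V(\lambda')+A_I+2\delta.$$

In particular, $A_I\ge-2\delta$. Since $V$ is concave, the gap of $w$ is a convex function of the parameter. It is thus at most $\max\{\delta,A_I+2\delta\}$ throughout $I$. At termination this is at most $6\delta=\epsilon$.

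*The intervals that are split.* Suppose $n_j\le2^j$ intervals of length $\ell=\Lambda2^{-j}$ are split. Two consecutive ones either share an endpoint or are at least $\ell$ apart. By the bound $A_I\ge-2\delta$, the stored value of $r$ rises by at most $2\delta/\ell$ between them. Telescoping gives

$$\sum_IA_I\le2^{-j}\Delta'+2\delta n_j.$$

Each $A_I$ exceeds $4\delta$, so $\sum_IA_I\le2^{1-j}\Delta'$. Hence the depth is $O(\log(2+\Delta'/\epsilon))$. By Cauchy–Schwarz, at each depth

$$\sum_I\sqrt{A_I}\le\sqrt{2\Delta'}. \tag{9}$$

*One midpoint.* The initial gap is at most $2A_I$. Suppose the current point $v$ has gap at most $\Gamma$, where $\Gamma>\delta$. Let $Y$ be the intersection of $X$ with the ball of radius $R_Y=\sqrt{2\Gamma/\mu}$ around $v$. This set contains the minimizer. We can halve $\Gamma$ in either of two ways.

- A batch step costs $\tilde O(N+\sqrt{N\kappa})$.
- A stochastic step costs $\tilde O(\kappa)$, provided the gradient error is at most $\sqrt{\mu\delta}/23$. We follow it by a transport.

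Each stored gradient descends from an exact one through at most $K=O(\log^2(2+\Delta'/\epsilon))$ transports. The choice $\tau=\sqrt{\mu\delta}/(23K)$ maintains the required error, and makes a transport cost $\tilde O(\kappa\Gamma/\epsilon)$.

Using the cheaper way, and recalling that $A_I>4\delta$, a midpoint costs

$$\tilde O\big(\min\{N+\sqrt{N\kappa},\;\kappa A_I/\epsilon\}\big)\le\tilde O\big(\sqrt{N\kappa A_I/\epsilon}\big).$$

By (9), all midpoints together cost $\tilde O(\sqrt{N\kappa\Delta'/\epsilon})$. Now $\kappa\Delta'/\epsilon$ is $O(\kappa M)$ in (a) and $H/2$ in (b).

In (a), the endpoints cost $\tilde O(N+\sqrt{N\kappa})$ by repeated halving from $0$. In (b), they cost $\tilde O(N+\sqrt{NH})$ by Lemma 1. □

### 6.4 Proof of Corollary 1

We may take $L=1/2$ and $\Delta=1$. Since $\|\nabla f(0)\|_\infty\le1$, the point $0$ is optimal for $\lambda\ge1$.

Run Algorithm 1 on $[\lambda_{\min},1]$, with $\lambda_{\min}=1/(4\sqrt{ND})$, for $R=1,2,4,\dots$ until $R\ge\sqrt N$. Use accuracy $\epsilon_R=R/(4\sqrt N)$. Each run has $HM=8N$, so the total cost is $\tilde O(N)$.

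Give each stored point the score $U=\varphi+\epsilon_R/16$, and give $0$ the score $\log2$. By Section 6.2, $f\le U\le f+\epsilon_R/8$ at the stored points. Let $\hat w_\lambda$ minimize $U+\lambda\|\cdot\|_1$ over all of them. This minimum bounds $F_\lambda(\hat w_\lambda)$ from above.

Fix $w$ and $\lambda$. If $\lambda\ge1$ or $\|w\|>\sqrt N$, the candidate $0$ proves the claim. Otherwise some run has $\|w\|\le R\le1+2\|w\|$. For $\lambda\ge\lambda_{\min}$, that run supplies a candidate with penalized score at most $F_\lambda(w)+\epsilon_R$.

For smaller $\lambda$, use its candidate for $\lambda_{\min}$. This adds at most $\lambda_{\min}\|w\|_1\le\|w\|/(4\sqrt N)$. The total error is at most $(1+3\|w\|)/(4\sqrt N)$. □

### 6.5 Proof of Theorem 3

Smoothed maxima with hidden orthogonal directions are standard in lower bounds for one fit [6, 19]. Here we place many independent instances along a paraboloid, so that one call can make progress on only one of them.

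Rescale $w$ and the objective so that $L=2$, with $R=1$ in (a) and strong convexity parameter $\epsilon$ in (b). In (b), write $H$ for $\kappa$. Then $\epsilon=2/H$ in both cases. In (b) choose $R=\max\{1,\sqrt{\Delta/2}\}$. This formula also holds in (a), where $\Delta\le2$.

**The term $N$.** Let every $f_i$ equal $\frac\epsilon2\|w\|^2$, and add $\pm4N\epsilon w_1$ to one of them. Choose the index and the sign uniformly. The initial gap is at most $8\epsilon\le\Delta$.

If all weights are at most $\epsilon$, then $V\le-5\epsilon/2$, whereas a point whose first coordinate does not have the correct sign has nonnegative objective. With $N/4$ calls, the success probability is at most $\frac14+\frac34\cdot\frac12<\frac23$. Thus $Q=\Omega(N)$.

**Construction.** For the main bound, assume for now that $H\ge300$ and

$$M\ge264\max\{1,N/H\}. \tag{10}$$

Set

$$m=\max\Big\{1,\Big\lfloor\frac1{8\sqrt{N\epsilon}}\Big\rfloor\Big\},\quad\gamma=8\epsilon\sqrt{Nm},\quad\beta=4\epsilon+\gamma^2,\quad c=\frac{\min\{\Delta,2\}}4,\quad b=\frac R{2\sqrt k}.$$

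These choices give

$$(m-1)\gamma^2\le\epsilon,\qquad\beta\le132\epsilon\max\{1,N/H\}\le\Delta/2,\qquad cR^2=\Delta/4,\qquad3\epsilon\le c\le\tfrac12.$$

Let the *sites* $s_1,\dots,s_P$ form a maximal grid of spacing $7\sqrt{\beta/c}$ in $[b/2,3b/4]^k$. Then $P=\Omega((\Delta/\beta)^{k/2})$. Put $\bar s=(b,\dots,b)$.

Draw a uniformly random orthonormal family $v_{ijt}\in\mathbb R^n$, indexed by $i\le N$, $j\le P$ and $0\le t<m$. For $z=(s,x)\in\mathbb R^k\times\mathbb R^n$ define

$$\psi_{ijt}(z)=\beta-2\gamma^2t+\gamma\langle v_{ijt},x\rangle-c|s-s_j|^2,$$

$$q_i(z)=c|s-\bar s|^2+\max\Big\{0,\max_{j,t}\psi_{ijt}(z)\Big\},\qquad E_i(z)=\min_{z'}\Big\{q_i(z')+\tfrac12|z-z'|^2\Big\}.$$

The function $q_i$ is a maximum of a convex quadratic and affine functions. Its Moreau envelope $E_i$ is therefore convex and 1-smooth, with $0\le E_i\le q_i$.

The actual variable is $w=(y_1,\dots,y_k,x)$, with $y_l\in\mathbb R^{n'}$. Let the $l$-th coordinate of $s$ be $\langle\mathbf 1,y_l\rangle/\sqrt{n'}$, and set

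$$f_i(w)=E_i(s,x)+\tfrac\epsilon2\|w\|^2.$$

These losses are nonnegative, 2-smooth and $\epsilon$-strongly convex. Also $f_i(0)\le\Delta/16+\beta\le\Delta$. The blocks are $(y_1,x),y_2,\dots,y_k$. We choose $n$ large first, and then $n'$ large.

**Each site needs its own vectors.** For site $j$, put

$$a_j=2c(\bar s-s_j),\qquad s_j^*=s_j-a_j,\qquad\lambda^j=(a_j-\epsilon s_j^*)/\sqrt{n'}.$$

Then $s_j^*\in[0,3b/4]^k$ and $\sqrt{n'}\lambda^j\in[cb/4,cb]^k$. The latter box defines the range of weights. Let

$$C_j=c|\bar s|^2-c|s_j|^2+\beta-\tfrac12\big(|a_j|^2+\gamma^2+\epsilon|s_j^*|^2\big).$$

Using $\|y_l\|_1\ge\langle\mathbf 1,y_l\rangle$ and $\|w\|^2\ge|s|^2+|x|^2$, we get

$$\tfrac\epsilon2\|w\|^2+\langle\lambda^j,r(w)\rangle\ge\langle a_j,s\rangle-\tfrac\epsilon2|s_j^*|^2+\tfrac\epsilon2|x|^2. \tag{11}$$

The function $c|s-\bar s|^2+\psi_{ijt}$ is an affine minorant of $q_i$ with slope $(-a_j,\gamma v_{ijt})$. Taking its envelope lowers it by $(|a_j|^2+\gamma^2)/2$. Average these minorants over $i$ and $t$, and add (11):

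$$F_{\lambda^j}(w)\ge C_j-\epsilon+\frac\gamma{Nm}\sum_{i,t}\langle v_{ijt},x\rangle+\frac\epsilon2|x|^2. \tag{12}$$

For an upper bound on $V(\lambda^j)$, take $x^*=-\sum_{i,t}v_{ijt}/(2\sqrt{Nm})$. Make each $y_l$ a constant vector, so that $s=s_j^*$. This point lies in $X$, and (11) is an equality there apart from the term $\lambda_1^j\|x^*\|_1$.

In the definition of $E_i$, try $z'=(s_j,x^*-\gamma v_{ij0})$. At this point $\psi_{ij0}=0$, and every other $\psi_{ij't}$ is negative. Hence

$$E_i(s_j^*,x^*)\le c|s_j-\bar s|^2+\tfrac12(|a_j|^2+\gamma^2).$$

Since $c|s_j-\bar s|^2+\langle a_j,s_j\rangle=c|\bar s|^2-c|s_j|^2$, for large $n'$ we obtain

$$V(\lambda^j)\le C_j-4\epsilon+\epsilon/8+\lambda_1^j\|x^*\|_1\le C_j-3\epsilon. \tag{13}$$

**A call reveals at most one vector.** For each pair $(i,j)$, we reveal the vectors $v_{ij0},v_{ij1},\dots$ in order. Let $\zeta=\min\{\epsilon,\gamma^2\}/4$. Call a point *blind* if $\gamma|\langle v,x\rangle|\le\zeta$ for every unrevealed $v$.

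Consider a call to $f_i$. Write the minimization defining $E_i(s,x)$ in the variables $s'$ and $d_{jt}=\langle v_{ijt},x'-x\rangle$. The remaining components of $x'-x$ vanish at the minimum. In these variables, the problem depends on the vectors only through the numbers $\langle v_{ijt},x\rangle$.

Replace the unrevealed numbers by zero, and let $s^\circ$ be the $s'$-part of the resulting minimizer. Choose the site $j$ nearest to $s^\circ$, breaking ties in a fixed way. Reveal the next vector of the pair $(i,j)$, if any remains. This choice depends only on the query and on vectors already revealed.

We claim that, at a blind query, no other unrevealed term attains the maximum in $q_i$ at the true minimizer $(s',d)$.

First, the true and modified objectives are 1-strongly convex and differ by at most $\zeta$ everywhere. Thus $|s'-s^\circ|^2\le2\zeta\le\beta/c$. The optimality conditions also give $-\gamma\le d_{jt}\le0$ for all $j,t$.

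If an unrevealed term of site $j'$ attains the maximum, it is nonnegative. Then $c|s'-s_{j'}|^2\le\beta+\zeta\le2\beta$, and so

$$|s^\circ-s_{j'}|\le(1+\sqrt2)\sqrt{\beta/c}.$$

This is less than half the grid spacing, so $j'$ is the chosen site. Within that site, the first unrevealed term exceeds every later one by at least $2\gamma^2-2\zeta-\gamma^2>0$. The claim follows.

Deleting strictly inactive terms does not change the minimizer or the value of a convex problem. Moreover, $\nabla E_i(z)=z-z'$. The answer to a blind query can therefore be computed from the revealed terms alone.

**Counting.** Simulate the algorithm by revealing vectors as above and always answering with the revealed terms only. Condition on the algorithm's random seed and on the vectors revealed so far. The next query is then determined, and each unrevealed vector is uniform on the unit sphere of the orthogonal complement of the revealed ones.

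By Chebyshev's inequality, a given vector violates blindness with probability at most $\gamma^2R^2/(\zeta^2(n-PNm))$. The same bound holds for the $P$ outputs $\hat w_{\lambda^j}$.

Suppose $Q\le PNm/64$. For large $n$, with probability at least $9/10$ all queries and all these outputs are blind. On this event the simulation agrees with the real run. Some site $j$ has at most $Nm/64$ revealed vectors. For its output, (12) and Cauchy–Schwarz give

$$F_{\lambda^j}(\hat w_{\lambda^j})\ge C_j-\epsilon-\epsilon|x|-\frac\epsilon4+\frac\epsilon2|x|^2\ge C_j-\frac{7\epsilon}4.$$

By (13), this output is not $\epsilon$-optimal. Hence some fixed instance defeats the algorithm with probability at least $9/10$. We conclude that

$$Q>\frac{PNm}{64}=\Omega\bigg(\max\{N,\sqrt{NH}\}\Big(\frac M{\max\{1,N/H\}}\Big)^{k/2}\bigg). \tag{14}$$

It remains to compare (14) with (2).

- If $N\le H$, then (10) holds and (14) is $\Omega(T_k)$.
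- If $N>H$ and $k=1$, then (14) gives $\Omega(\sqrt{NHM})$ whenever (10) holds. Otherwise $\sqrt{NHM}=O(N)$, and the bound $\Omega(N)$ suffices. This also completes (b).
- If $N>H$ and $k\ge2$, use the construction with accuracy $2\epsilon$ and $N'=\lfloor H/2\rfloor$ losses. Repeat each loss $\lfloor N/N'\rfloor$ times and pad with zero functions. This multiplies $f$ by a factor in $[1/2,1]$, and we scale the weights by the same factor. An $\epsilon$-path now yields a $2\epsilon$-path for the original instance, so (14) gives $\Omega(HM^{k/2})$.

Taking the larger of these bounds and $\Omega(N)$ proves the theorem. □
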